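# Convergence of Fully Decentralized Fair Policy Gradient Singles Out the Classical Gini Index

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether fair policy gradient converges when each agent applies a generalized Gini welfare function to the users it can see. We answer exactly for agents with independent tasks, concave returns and at least three users each. On any connected communication graph that is not complete, learning converges on all such problems if and only if every agent's weights form an arithmetic progression, as those of the classical Gini index do. Any other choice, including the geometric weights used in practice, admits a limit cycle that attracts almost every initial policy. With geometric weights, three agents can imitate any differential equation, and finding a rest point is PPAD-hard. When agents also affect their neighbors' users, no weights guarantee convergence. We restore it by changing which agent computes each weight.

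## 1. Introduction

Distributed controllers, such as traffic lights or routers, serve many users and typically talk only to nearby controllers. Zimmer, Glanois, Siddique and Weng (2021) train such systems to be fair by policy gradient on a social welfare function. One of their two choices is the generalized Gini welfare function (GGF), which weights each user according to its rank.

In their fully decentralized (FD) scenario, an agent receives returns only from its neighbors, so it can rank a user only within its neighborhood. Their convergence analysis assumes an estimate of the whole return vector, and therefore says nothing about local ranks. This raises a question: *for which weights does learning from local ranks settle down?*

One would expect no trouble in their basic problem, where each user depends on a single agent. There, each agent maximizes a concave function and cannot change the returns of other agents' users. We show that even this case fails, except for one family of weights. Two neighbors may agree that a gap between their users should be closed, yet weigh it differently because one of them also sees a bystander. That disagreement is enough to keep them moving forever.

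**Contributions.** We formalize learning from local ranks (Section 3) and propose an update that converges under local interactions (Section 4). We characterize the graphs and weights for which the original update converges, and show how complex it can otherwise be (Section 5). The proofs are in the appendices.

## 2. Related Work

In economics, the GGF is due to Weymark (1981). Ben-Porath and Gilboa (1994) axiomatize arithmetic weights through indifference to the position of a transfer between adjacent ranks. We reach the same family from a requirement on learning. The Gini index is known to aggregate awkwardly over subgroups (Cowell, 1988; Heikkuri and Schief, 2026). That literature concerns measurement on disjoint groups, whereas our groups overlap and act.

In machine learning, the GGF has been optimized with global ranks (Siddique et al., 2020; Do and Usunier, 2022; Mandal and Gan, 2022). Recent multi-agent guarantees concern a common α-fair objective (Xu et al., 2026). We know of no convergence or non-convergence theorem for local ranks.

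In game theory, potentials of graphical games are sums over cliques (Babichenko and Tamuz, 2016). Undirected graphical congestion games have a pairwise potential when costs are linear (Bilò et al., 2011), and can have improvement cycles in general (Ahmad et al., 2010). These are the closest precedents for our potential. Gopalakrishnan et al. (2014) show that potentials are necessary for pure equilibria in cost sharing. Our necessity result needs a different argument: equilibria always exist here, and the absence of a potential does not by itself prevent convergence.

Finally, learning in games can cycle (Mazumdar et al., 2020) and imitate arbitrary dynamics (Andrade et al., 2021). Those constructions choose the interaction between players freely, while ours must obtain it from a prescribed welfare function. The planar oscillator we embed is of a standard relay-feedback type (Johansson et al., 1999).

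## 3. Formalization

**Notations.** The set $\operatorname{Sgn}(a)$ is $\{1\}$ for $a>0$, $\{-1\}$ for $a<0$, and $[-1,1]$ for $a=0$. The outward normal cone of a convex set $X$ at $x$ is $\operatorname{nc}_X(x)$. Norms are Euclidean unless indicated.

### 3.1. Multi-Agent Reinforcement Learning

The agents are the vertices of a connected undirected graph. The $D$ users are partitioned into nonempty sets $I_i$, and agent $i$ *owns* the users in $I_i$. Let $V_i$ be the set of users owned by $i$ or its neighbors, and let $n_i=|V_i|$.

Agent $i$ has a policy parameter $\theta_i$ in a nonempty compact convex set $\Theta_i$, and $\Theta=\prod_i\Theta_i$. The expected return $J_k(\theta)$ of user $k$ is smooth and concave, as in Assumption 3 of Zimmer et al. (2021). A problem is:

- *decoupled* if $J_k$ depends only on the parameter of the owner of $k$, as in their Problem (3);
- *local* if $J_k$ depends on $\theta_i$ only when $k\in V_i$.

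Our decoupled examples are elementary learning tasks. Affine returns on a product of simplices arise from a contextual bandit with a tabular policy. Concave quadratic returns arise from one-step quadratic rewards and a Gaussian policy with mean $\theta_i$ and fixed variance.

### 3.2. Fairness Formulation

The GGF with weights $w$ is $G_w(u)=\sum_c w_c u^\uparrow_c$, where $u^\uparrow$ lists the entries of $u$ in increasing order. Agent $i$ applies it to $V_i$ with weights
$$w^i_1>\dots>w^i_{n_i}>0 .$$
Zimmer et al. use $w_c=2^{-c}$ and do not prescribe how to adapt it to a neighborhood. Allowing any vectors $w^i$ covers truncation, renormalization, resampling and unequal learning rates.

The *gaps* are $\delta^i_c=w^i_c-w^i_{c+1}$. A weight vector is *arithmetic* if its gaps all equal some $\delta$. For $n$ users we then have
$$G_w(u)=w_n\sum_k u_k+\delta\sum_{k<l}\min(u_k,u_l).$$
The weights $w_c=2(n-c)+1$ give the classical Gini welfare, which is proportional to the mean utility times one minus the Gini index.

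### 3.3. Problem Statement

A *ranking* $\prec$ is a strict total order on the users. It *sorts* $u$ if $u_k<u_l$ implies $k\prec l$. For $k\in V_i$, let $\omega^i_k(\prec)=w^i_c$, where $c$ is the position of $k$ within $V_i$. With exact gradients, the FD direction of agent $i$ is
$$F_i(\theta,\prec)=\sum_{k\in V_i}\omega^i_k(\prec)\,\nabla_{\theta_i}J_k(\theta). \tag{1}$$
The small-step limit of the projected update is the *FD flow*
$$\dot\theta\in\operatorname{conv}\{F(\theta,\prec):\ \prec\text{ sorts }J(\theta)\}-\operatorname{nc}_\Theta(\theta). \tag{2}$$
One ranking appears in (2) because each return is estimated by its owner and then forwarded. Agents who see the same two users thus compare the same two numbers.

A *trajectory* is an absolutely continuous curve in $\Theta$ satisfying (2) almost everywhere. A *rest point* is a constant trajectory. The convex hull in (2) is upper semicontinuous with nonempty compact convex values. Hence trajectories exist from every point (Aubin and Cellina, 1984, Chapter 5), and rest points exist by Kakutani's theorem. We ask when all trajectories converge.

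## 4. Solution Method

### 4.1. Policy Gradient

We make two changes to (1). Every agent uses the classical Gini weights, and each user is weighted by its owner. For $k\in I_j$, let
$$\ell_k(\prec)=1+2\,|\{l\in V_j: k\prec l\}| .$$
The *owner-weighted flow* is (2) with $F_i$ replaced by
$$\widetilde F_i(\theta,\prec)=\sum_{k\in V_i}\ell_k(\prec)\,\nabla_{\theta_i}J_k(\theta). \tag{3}$$
We will see that it maximizes the *graph Gini welfare*
$$\Psi_{\rm gr}(u)=\sum_i\sum_{k\in I_i}\sum_{l\in V_i}\min(u_k,u_l).$$

### 4.2. Communication

Returns are shared with neighbors as before. For each transition, agent $j$ sends the single number $\sum_{k\in I_j}\ell_k\hat A_k$ instead of its $|I_j|$ advantage estimates $\hat A_k$. No agent needs to know $D$ or a global rank.

## 5. Theoretical Analysis

Our main result is the following characterization.

**Theorem 5.1.** *Suppose every agent owns at least three users. The following are equivalent.*

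*(a) On every decoupled problem, every trajectory of the FD flow converges.*

*(b) Every $w^i$ is arithmetic, or the graph is complete and the gap vectors $\delta^i$ are proportional.*

*If (b) fails, there is a decoupled problem with concave quadratic returns and three parameters in total that has a unique rest point. In this problem, every trajectory starting outside two arcs approaches the same nonconstant periodic orbit.*

An example shows the mechanism. Let $w_c=2^{-c}$, and let two neighbors control scalars $\xi$ and $y$. Their poorest users are tied, which locks $\xi=y$. Two richer users have returns $18\xi$ and $17y$, up to a common constant. Only the first agent sees a bystander ranked between the two pairs.

When $18\xi>17y$, both agents try to close this gap. In suitable units, the first lowers $\xi$ with force $18/8$, while the second raises $y$ with force $17/4$. The second prevails, both parameters rise, and the gap *widens*. A third parameter turns this instability into a cycle.

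The cycle survives discrete steps and small estimation errors.

**Corollary 5.2.** *For the problem in Theorem 5.1, there are $\varepsilon>0$ and a nonempty open set of initial parameters from which the iteration*
$$\theta^{t+1}=\operatorname{proj}_\Theta\big(\theta^t+\eta_t(F(\theta^t,\prec_t)+e_t)\big)$$
*never converges. This holds whenever $0<\eta_t\le\varepsilon$, $\sum_t\eta_t=\infty$, $\|e_t\|\le\varepsilon$, and $\prec_t$ sorts a vector within $\varepsilon$ of $J(\theta^t)$.*

A fixed infinite sequence of positive decreasing weights can never be arithmetic. With more users, every such sequence permits arbitrary behavior.

**Theorem 5.3.** *Let three agents on a path use initial segments of one sequence $w_1>w_2>\dots>0$.*

*(i) Let $\Phi:[0,1]^K\to\mathbb R^K$ be continuous and let $\varepsilon>0$. There is a decoupled problem with affine returns in which two agents have parameter set $[0,1]^K$. On every trajectory, their parameters have a common value $z(t)$ from time $\sqrt K$ on, and $\|\dot z-\Phi(z)\|\le\varepsilon$ at almost every such time at which $z$ is interior.*

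*(ii) For $w_c=2^{-c}$, finding a rest point of a decoupled problem with rational affine returns on products of simplices is PPAD-hard. With arithmetic weights, on any graph, it reduces to linear programming.*

Finally, interactions between neighbors defeat the original update for all weights, but not the update of Section 4.

**Theorem 5.4.** *Let the numbers of users be arbitrary.*

*(i) If the graph is not complete, then for any weights there is a local problem on which the FD flow fails to converge from a nonempty open set.*

*(ii) On every local problem, every trajectory of the owner-weighted flow converges to a maximizer of $\Psi_{\rm gr}\circ J$.*

*(iii) Suppose also that returns lie in $[0,1]$, all agents own equally many users, and the graph is $\Delta$-regular. Let $\lambda$ be the norm of $P=(\mathrm{Adj}+\mathrm{Id})/(\Delta+1)$ on vectors of zero sum. Then the limit in (ii) is within $\lambda/2$ of optimal for the global Gini welfare $W(u)=D^{-2}\sum_{k,l}\min(u_k,u_l)$.*

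## 6. Conclusion

With global ranks, the GGF weights only express how to trade efficiency against equity. With local ranks, they also decide whether learning is guaranteed to converge, and only arithmetic weights give that guarantee.

Our negative results are worst-case constructions, and do not show that cycles occur in the benchmarks of Zimmer et al. The hardness result concerns rest points of (2), where ties are resolved consistently across agents. The characterization for two users per agent remains open. With one user per agent, a decoupled problem always converges, because the weight only rescales the agent's clock.

## A. Convergence Analysis

### A.1. Sufficient Conditions

The first lemma is the standard argument for subgradient flows (cf. Bruck, 1975).

**Lemma A.1.** *Let $\ell(\prec)\in\mathbb R^D_{\ge0}$ be given for each ranking. Suppose a continuous function $\Psi$ satisfies $\Psi(u)\le\ell(\prec)\cdot u$, with equality when $\prec$ sorts $u$. If each agent $i$ uses the direction $\kappa_i\sum_k\ell_k(\prec)\nabla_{\theta_i}J_k$ in (2), with $\kappa_i>0$, then every trajectory converges to a maximizer of $\Psi\circ J$. Every maximizer is a rest point.*

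*Proof.* Fix a maximizer $\theta^*$, with value $\Psi^*$, and let $E=\sum_i\|\theta_i-\theta_i^*\|^2/(2\kappa_i)$. If $\prec$ sorts $J(\theta)$, concavity gives
$$\sum_k\ell_k\,\nabla J_k(\theta)\cdot(\theta-\theta^*)\le\ell\cdot\big(J(\theta)-J(\theta^*)\big)\le\Psi(J(\theta))-\Psi^*.$$
The bound passes to convex combinations, and the normal cones contribute nonpositively to $\dot E$. Hence $\dot E\le\Psi(J(\theta))-\Psi^*\le0$.

The suboptimality is therefore integrable over time, so some limit point is a maximizer. Take that point as $\theta^*$. Then $E$ is nonincreasing and tends to zero along a subsequence, so the trajectory converges. A trajectory starting at a maximizer has $E\equiv0$. ∎

**Lemma A.2.** *Condition (b) of Theorem 5.1 implies (a), for any numbers of users.*

*Proof.* In a decoupled problem, only $k\in I_i$ contributes to (1). We apply Lemma A.1 with $\ell_k=\omega^i_k/\kappa_i$ for $k\in I_i$.

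If all weights are arithmetic, let $\kappa_i$ be the gap of $w^i$. Then $\ell_k=w^i_{n_i}/\kappa_i+|\{l\in V_i:k\prec l\}|$. Take
$$\Psi(u)=\sum_i\frac{w^i_{n_i}}{\kappa_i}\sum_{k\in I_i}u_k+\sum_{\{k,l\}}\min(u_k,u_l), \tag{4}$$
where the last sum is over pairs of distinct users whose owners are equal or adjacent. Replacing each minimum by the utility of the $\prec$-lower user gives $\ell\cdot u$, as required.

If the graph is complete and the gaps are proportional, we can write $w^i_c/\kappa_i=w^1_c+\gamma_i$ with $\kappa_i>0$. By the rearrangement inequality, $\Psi(u)=G_{w^1}(u)+\sum_i\gamma_i\sum_{k\in I_i}u_k$ satisfies the hypothesis. ∎

### A.2. Layouts

Fix adjacent agents $i$ and $j$. A *layout* is an ordered partition of all users into blocks. Each block is either a singleton or a *contact*, which consists of one user of $i$ and one user of $j$.

Contact $m$ occupies two consecutive positions in $V_i$. Write the weights of $i$ at these positions as $\bar A_m\pm A_m$, so that $2A_m>0$ is a gap of $w^i$. Define $\bar B_m$ and $B_m$ in the same way for $j$.

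**Lemma A.3.** *Consider a layout in which both $i$ and $j$ own a singleton. Let $X,Y$ be nonempty compact convex sets, let $p_m(x),q_m(y)$ be affine, and let $f(x),g(y)$ be smooth and concave. There is a decoupled problem whose FD flow is*
$$\begin{aligned}\dot x&\in\nabla f(x)-\sum_m A_ms_m\nabla p_m-\operatorname{nc}_X(x),\\ \dot y&\in\nabla g(y)+\sum_m B_ms_m\nabla q_m-\operatorname{nc}_Y(y),\end{aligned}\qquad s_m\in\operatorname{Sgn}\big(p_m(x)-q_m(y)\big). \tag{5}$$
*Its returns are affine, or quadratic, whenever $f$ and $g$ are.*

*Proof.* Let $\Theta_i=X$ and $\Theta_j=Y$, and let every other parameter set be a point. Give the two users of contact $m$ the returns $p_m(x)$ and $q_m(y)$. Choose a singleton owned by $i$, let $\omega$ be its weight for $i$ in the layout, and give it the concave return
$$\Big(f(x)-\sum_m\bar A_mp_m(x)\Big)\Big/\omega.$$
Do the same for $j$ with $g$, $\bar B_m$ and $q_m$. All other returns are zero.

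Now add $bH$ to every return in the $b$-th block. For large $H$, compactness ensures that the blocks stay in order. The rankings that sort $J$ are then obtained by sorting each contact separately.

Put $s_m=1$ if the user of $i$ is the higher one in contact $m$, and $s_m=-1$ otherwise. The two users receive the weights $\bar A_m-A_ms_m$ and $\bar B_m+B_ms_m$ from their owners. The chosen singletons cancel the terms in $\bar A_m$ and $\bar B_m$. Taking the convex hull gives (5). ∎

**Lemma A.4.** *Suppose every agent owns at least three users and (b) fails. Then some edge has a layout with exactly two contacts and $A_1/B_1\ne A_2/B_2$.*

*Proof.* We assume the two ratios always agree and deduce (b). Fix an edge $ij$, and let $n=|V_i\cap V_j|\ge6$. Place all users outside $V_i$ at the top.

Say that a contact has type $(c,e)$ if it occupies positions $c,c+1$ in $V_i\cap V_j$ and exactly $e$ users of $V_i\setminus V_j$ lie below it. Its ratio is
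$$R(c,e)=\delta^i_{c+e}/\delta^j_c,\qquad 1\le c\le n-1,\quad 0\le e\le n_i-n.$$
Types $(c,e)$ and $(c',e')$ occur together in some layout whenever $c+2\le c'$ and $e\le e'$. Thus $R(c,e)=R(1,0)$ for $c\ge3$. For $c\le2$ we get $R(c,e)=R(4,e)=R(1,0)$. So $R$ is constant, which has two consequences.

1. The ratio $\delta^i_c/\delta^j_c$ is constant for $c<n$.
2. If $n_i>n$, then $w^i$ is arithmetic. Indeed $\delta^i_{c+e}=\delta^i_c$. The case $e=1$ equates $\delta^i_1,\dots,\delta^i_n$, and the case $c=n-1$ covers the remaining gaps.

Both also hold with $i$ and $j$ exchanged.

If the graph is complete, then $n=D$ and consequence 1 gives (b). Otherwise there is a path $j,i,h$ with $j$ and $h$ nonadjacent. For the edge $ij$ we have $n_i>n$, so $w^i$ is arithmetic.

This property passes from any agent $i$ to any neighbor $j$: by consequence 2 if $n_j>n$, and by consequence 1 if $n_j=n$. Connectivity gives (b). ∎

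### A.3. The Limit Cycle

**Lemma A.5.** *Let $A_1,A_2,B_1,B_2>0$ with $A_1/B_1\ne A_2/B_2$. There are boxes $X\subset\mathbb R^2$ and $Y\subset\mathbb R$, linear $p_m,q_m$, and concave quadratic $f,g$, such that the origin is the only rest point of (5). Every trajectory starting outside two arcs approaches the same nonconstant periodic orbit.*

*Proof.* **Construction.** The substitution $x=\sqrt{A_1}\,\tilde x$, with $f$ rescaled, divides every $A_m$ by $A_1$. The same applies to $y$. We may therefore assume $A_1=B_1=1$, and write $A=A_2$ and $B=B_2$, where $A\ne B$. Set
$$a=\frac{B+2}{B-A},\qquad b=\frac{A+2}{B-A},\qquad \nu=a+b,\qquad L=A|a|+B|b|+1+\frac2{|\nu|}.$$
Then $a-b=1$, $Bb-Aa=2$ and $\nu\ne0$.

Write $x=(\xi,\sqrt{2A}\,v)$, and take the box $|\xi|,|y|\le1$, $|v|\le|a|+|b|+1$. Let
$$p_1=L\xi,\quad q_1=Ly,\quad p_2=a\xi+v,\quad q_2=by,\quad f=-\xi^2/2,\quad g=-y^2/2.$$
With $\sigma=p_2-q_2$ and $s=s_2\in\operatorname{Sgn}(\sigma)$, system (5) reads
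$$\dot\xi=-\xi-Ls_1-Aas,\qquad \dot y=-y+Ls_1+Bbs,\qquad \dot v=-s/2,$$
apart from the normal cones. It is symmetric under negation of all variables.

The normal terms vanish almost everywhere. Indeed, at almost every time when a coordinate is at its upper bound, its derivative is zero, so its drift equals its nonnegative normal term. The drift of $v$ at its upper bound is $-1/2$. The drift of $\xi$ is negative when $\xi=1>y$, and that of $y$ is negative when $y=1>\xi$. When $\xi=y=1$, the two drifts sum to $2(s-1)\le0$, so both normal terms are zero. The lower bounds are symmetric.

Put $z=(\xi+y)/2$ and $d=(\xi-y)/2$. Then $\sigma=z+v+\nu d$, and
$$\dot z=-z+s,\qquad \dot d=-d-Ls_1-\tfrac12(Aa+Bb)s,\qquad \dot\sigma=-z+\tfrac s2+\nu\dot d, \tag{6}$$
with $s_1\in\operatorname{Sgn}(d)$.

**Locking.** While $d\ne0$, the quantity $|d|$ decreases at rate at least $1+2/|\nu|$. So $d$ reaches zero and stays there.

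Before that time, $|\nu\dot d|\ge2>|-z+s/2|$. Hence $\sigma$ is strictly monotone, with direction $-\operatorname{sign}(\nu d)$. If this phase ends at the origin, then $s_1=\operatorname{sign}(d)$ and $s=\operatorname{sign}(\nu d)$ throughout it. Such a trajectory solves one of two affine differential equations and ends at the origin, so it starts on one of two arcs. We exclude these arcs.

**Oscillation.** After locking, the trajectory is not at the origin and satisfies
$$\dot z=-z+s,\qquad\dot\sigma=-z+s/2,\qquad |z|\le1.$$
If $\sigma$ vanished from then on, we would have $s=2z$ and $\dot z=z$. Boundedness would force $z\equiv0$, a contradiction. By symmetry, assume $\sigma>0$ at some time.

While $\sigma>0$, the variable $z$ is nondecreasing and moves toward $1$. Thus $\sigma$ is concave, with slope moving toward $-1/2$. It therefore reaches zero, with strictly negative slope, which means $z>1/2$. As long as $z>1/2$, we have $\dot\sigma<0$ for every admissible $s$. So $\sigma$ becomes negative immediately, and the argument repeats with opposite signs. In particular, the only rest point is the origin, where $s=s_1=0$.

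**Periodic orbit.** Consider a swing starting at $\sigma=0$ and $z=-r$, with $1/2<r\le1$. During it,
$$z(t)=1-(1+r)e^{-t},\qquad \sigma(t)=z(t)+r-t/2. \tag{7}$$
It ends at some $z=r'>1/2$, at time $2(r+r')$. Hence
$$(1-r')e^{2r'}=(1+r)e^{-2r}.$$
Each side is strictly decreasing in its variable on $[1/2,1]$, so $r'$ is an increasing function of $r$. The successive amplitudes are therefore monotone. Their limit solves $r=\tanh 2r$, which has a unique positive root $r^*\approx0.96$. By (7), the trajectory approaches the periodic orbit of amplitude $r^*$. ∎

*Proof of Theorem 5.1.* Lemma A.2 shows that (b) implies (a). If (b) fails, take the layout of Lemma A.4. Both agents own a singleton, since each owns at least three users. Lemmas A.3 and A.5 give the required problem. ∎

### A.4. Perturbations and Local Interactions

In the coordinates above, let $\tau=1/(32+16|\nu|)$. Let $U$ be the part of the box where $|d|\le\tau$ and $\sigma\ge1/8$. It is compact, has nonempty interior, and is disjoint from $-U$.

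**Lemma A.6.** *There is $T$ such that every trajectory from $U$ reaches $\{d=0,\ \sigma\le-1/4\}$ at some time in $[1,T]$.*

*Proof.* Locking takes time at most $\tau$. By (6), it changes $\sigma$ by at most $(3/2+|\nu|)\tau\le1/16$, so $\sigma$ stays positive. Measuring time from locking, we have $\sigma(t)\le\sigma(0)+2-t/2$ until $\sigma$ vanishes. It thus vanishes within a uniformly bounded time, with $z>1/2$. One time unit later, the mirror image of (7) gives $-\sigma\ge\frac32(1-e^{-1})-\frac12>\frac14$. ∎

We use the following form of the convergence theorem for differential inclusions (Aubin and Cellina, 1984, Theorem 1.4.1). Let a set-valued map have closed graph and convex values. Suppose uniformly Lipschitz curves converge uniformly on $[0,T]$, and the distance from their position–velocity pairs to the graph tends to zero uniformly. Then the limit solves the inclusion.

*Proof of Corollary 5.2.* Interpolate the iterates linearly, giving step $t$ the duration $\eta_t$. The speed is uniformly bounded because projection is nonexpansive. During step $t$, the velocity is $F(\theta^t,\prec_t)+e_t$ minus an element of $\operatorname{nc}_\Theta(\theta^{t+1})$.

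There are finitely many rankings, the condition that a ranking sorts a vector is closed, and the normal cone has closed graph. So, by compactness, the position–velocity pairs approach the graph of (2) uniformly as $\varepsilon\to0$.

By Arzelà–Ascoli and the convergence theorem, for small $\varepsilon$ every interpolated run from $U$ is as close as we wish, on $[0,T]$, to a trajectory from $U$. By Lemma A.6, a later iterate lies in $-U$. By symmetry, a still later one lies in $U$, and so on forever. ∎

*Proof of Theorem 5.4.* (i) Take a path $j,i,h$ with $j$ and $h$ nonadjacent, and users $k\in I_i$, $l\in I_j$ and $e\in I_h$. Consider two rankings, one beginning with $k\prec l$ and the other with $k\prec e\prec l$.

In both, agent $j$ gives $(k,l)$ the weights $(B_1,B_2)=(w^j_1,w^j_2)$. Agent $i$ gives them the weights $(A_1,A_2)=(w^i_1,w^i_2)$ in the first and $(w^i_1,w^i_3)$ in the second. Choose a ranking with $A_1/B_1\ne A_2/B_2$, and take the corresponding data from Lemma A.5. Let $\Theta_i=X$ and $\Theta_j=Y$, let the other parameter sets be points, and set
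$$J_k=\frac{f(x)}{A_1}+\frac{g(y)}{B_1}-\sqrt{(p_1-q_1)^2+\varepsilon^2},\qquad J_l=-\sqrt{(p_2-q_2)^2+\varepsilon^2}.$$
Let the other returns be zero, then add constants that enforce the chosen ranking everywhere.

This problem is local, smooth and concave. Its FD flow is (5) with $s_m=(p_m-q_m)/\sqrt{(p_m-q_m)^2+\varepsilon^2}$. Speeds are uniformly bounded, since the velocity is almost everywhere orthogonal to the normal term. The position–velocity pairs approach the graph of (5) as $\varepsilon\to0$. By the preceding argument, for small $\varepsilon$ every trajectory from $U$ alternates between $U$ and $-U$ forever.

(ii) In a local problem, the sum in (3) may be extended to all users. Replacing each minimum in $\Psi_{\rm gr}$ by the utility of the $\prec$-lower user gives $\ell(\prec)\cdot u$. Lemma A.1 applies with $\kappa_i=1$.

(iii) Let each agent own $m$ users, and put $n=m(\Delta+1)$. The matrix $Q=P\otimes(\mathbf 1\mathbf 1^\top/m)$ is symmetric, fixes constant vectors, and has norm at most $\lambda$ on vectors of zero sum. Let $\chi_t$ be the indicator vector of $\{k:u_k>t\}$. Then
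$$\frac{\Psi_{\rm gr}(u)}{nD}-W(u)=\frac1D\int_0^1\chi_t^\top\Big(Q-\frac{\mathbf 1\mathbf 1^\top}{D}\Big)\chi_t\,dt .$$
The zero-sum component of an indicator vector has squared norm at most $D/4$. So this difference is at most $\lambda/4$ in absolute value. Applying the bound at the limit point and at a maximizer of $W\circ J$ gives the claim. ∎

## B. Simulation and Hardness

**Lemma B.1.** *In the setting of Theorem 5.3, let $Z\subset\mathbb R^K$ be nonempty, compact and convex. Let $b_0,b_m,\gamma_m\in\mathbb R^K$ and $e_m\in\mathbb R$ for $1\le m\le M$. There is a decoupled problem with affine returns in which two agents have parameter set $Z$. On every trajectory, from time $\operatorname{diam}Z$ on, their parameters have a common value $z$ satisfying*
$$\dot z\in b_0+\sum_{m=1}^M b_m\operatorname{Sgn}(\gamma_m\cdot z+e_m)-\operatorname{nc}_Z(z). \tag{8}$$

*Proof.* Let the path be $j,i,h$, where $h$ owns one user. Begin the layout with $K$ *lower* contacts between $i$ and $j$. Both agents see these at the same positions, so the $r$-th has equal coefficients, which we denote $C_r$. Next place the user of $h$.

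A later contact at positions $c,c+1$ of $V_j$ has $2B=\delta_c$ and $2A=\delta_{c+1}$. The gaps are positive and summable, so $\delta_{c+1}\ne\delta_c$ for infinitely many $c$. Padding with singletons of $i$, we can thus place $M$ *upper* contacts with $A_m\ne B_m$. End with one singleton for each of $i$ and $j$.

Since $A_m\ne B_m$, there are vectors $\alpha_m,\beta_m$ with
$$\alpha_m-\beta_m=\gamma_m,\qquad B_m\beta_m-A_m\alpha_m=2b_m.$$
Define $L$ by $2L=1+\sum_m\|A_m\alpha_m+B_m\beta_m\|_1$. Apply Lemma A.3 with $X=Y=Z$, $f=b_0\cdot x$ and $g=b_0\cdot y$. The $r$-th lower contact uses $Lx_r/C_r$ and $Ly_r/C_r$. The $m$-th upper contact uses $\alpha_m\cdot x+e_m$ and $\beta_m\cdot y$. We obtain
$$\begin{aligned}\dot x&\in b_0-L\rho-\sum_mA_ms_m\alpha_m-\operatorname{nc}_Z(x),\\ \dot y&\in b_0+L\rho+\sum_mB_ms_m\beta_m-\operatorname{nc}_Z(y),\end{aligned}$$
where $\rho_r\in\operatorname{Sgn}(x_r-y_r)$. By monotonicity of the normal cone,
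$$\tfrac12\tfrac{d}{dt}\|x-y\|^2\le-2L\|x-y\|_1+(2L-1)\|x-y\|\le-\|x-y\|.$$
So $x=y=z$ from time $\operatorname{diam}Z$ on. Then $s_m\in\operatorname{Sgn}(\gamma_m\cdot z+e_m)$, and averaging the two inclusions gives (8). ∎

*Proof of Theorem 5.3.* (i) We use the usual approximation by threshold units (cf. Hornik et al., 1989), taking care at ties. By Stone–Weierstrass, each coordinate of $\Phi$ is uniformly approximated by a finite sum of functions $\psi(\gamma\cdot z)$, where $\psi$ is a sinusoid.

For each of these, take a fine grid $t_0<\dots<t_R$ extending beyond the range of $\gamma\cdot z$ on both sides. The staircase
$$\psi(t_0)+\sum_{r=1}^R\big(\psi(t_r)-\psi(t_{r-1})\big)\frac{1+s_r}{2},\qquad s_r\in\operatorname{Sgn}(\gamma\cdot z-t_r),$$
differs from $\psi(\gamma\cdot z)$ by at most the oscillation of $\psi$ on one grid interval. This holds for every admissible choice of the $s_r$. We can therefore choose (8) so that all its values at an interior point $z$ are within $\varepsilon$ of $\Phi(z)$. Lemma B.1 concludes.

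(ii) Finding a Nash equilibrium of a bimatrix game is PPAD-complete (Chen et al., 2009). Take rational $n\times n$ payoff matrices $R,C$, with $n\ge2$ and entries rescaled into $(0,1)$. Let $S$ be the simplex of row strategies, let $Z=S\times[0,1]$, and write $z=(\pi,v)$. Choose (8) to have the drift
$$\Big(R\mu,\ \sum_m\mu_m-1\Big),\qquad \mu_m=\frac{1+s_m}2,\quad s_m\in\operatorname{Sgn}\big((C^\top\pi)_m-v\big).$$

For $w_c=2^{-c}$, no padding is needed in Lemma B.1. The problem has $O(n)$ users and rational coefficients computable in polynomial time. It has a rational rest point, since its rest points form a nonempty finite union of rational polyhedra.

Any rest point gives a rest point $(\pi,v)$ of (8), with some $\mu$. At $v=1$ we would have $\mu=0$, and at $v=0$ we would have $\mu=\mathbf 1$. In both cases the drift of $v$ points strictly inward. Hence $0<v<1$ and $\sum_m\mu_m=1$.

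If some column payoff $(C^\top\pi)_m$ exceeds $v$, then $\mu_m=1$. All other entries of $\mu$ then vanish, so all other column payoffs are at most $v$. If no column payoff exceeds $v$, then $\mu$ is supported on columns with payoff exactly $v$. Either way, $\mu$ is a best response to $\pi$.

Moreover $R\mu\in\operatorname{nc}_S(\pi)$, which says that $\pi$ is a best response to $\mu$. So $(\pi,\mu)$ is a Nash equilibrium. Given $\pi$, an equilibrium partner is found by linear programming. This proves hardness.

With arithmetic weights, maximizing (4) over affine returns on a polytope is a linear program with one auxiliary variable per pair of users. Its solutions are rest points by Lemma A.1. ∎
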